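\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newcommand{\si}{\sigma}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\scite}[1]{\textsuperscript{\cite{#1}}}

\begin{document}
\title{The Dynamical Transition at $\beta=2$ in the\\ Exponential Random Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Metropolis dynamics of the Random Energy Model with double exponential energies in the frozen phase $\be>1$. From a uniform start, the recentred energy process has an infinite volume limit. We prove that the dynamics has a second phase transition at $\be=2$, as predicted from simulations. Its order parameter vanishes for $\be\ge2$, is positive for $1<\be<2$, and is asymptotic to $2(2-\be)$, so the transition is continuous. For $1<\be<2$, with $N\to\infty$ first, we obtain arcsine aging laws of index $2-\be$ at small ages and $1/\be$ at large ages.
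\end{abstract}

\section{Introduction}

Jana\scite{J} studied the Random Energy Model\scite{D} (REM) with double exponential energies whose law does not depend on the number $N$ of spins. The model freezes at $\be=1$, and for $\be>1$ its Gibbs weights have a Poisson--Dirichlet limit, as in the Gaussian case. The dynamics was predicted to distinguish the two environments. Carbone and Baity-Jesi\scite{CB} simulated the \emph{ridge energy}, the highest energy reached between two visits below a threshold near $-\log N$. They found a transition at $\be=2$ from entropy-driven to barrier-driven motion, which looked first order. Du, Carbone and Baity-Jesi\scite{DCB} point out that the larger simulations used an inexact dynamics, and they list a theory of this transition as an open problem. The rigorous aging theorems for Metropolis dynamics of the REM that we know, due to \v{C}ern\'y and Wassmer\scite{CW} and Gayrard\scite{G}, concern Gaussian energies and times exponential in $N$.

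We prove that the transition exists and that it is continuous. Let $\be>1$ and let each spin be updated at rate one. We first show that, from a uniform start, the recentred energy process converges as $N\to\infty$ with no rescaling of time (Theorem 2.1). Next we find the limit of the long-run distribution of the ridge energy (Theorem 3.1). A proportion $\theta(\be)$ of the excursions above the threshold climbs to energies of order one, and the rest stay within bounded distance of the threshold. We have
\[
\theta(\be)=0\ \ (\be\ge2),\qquad 0<\theta(\be)<1\ \ (1<\be<2),\qquad \theta(\be)\sim2(2-\be)\ \ (\be\uparrow2).
\]
The transition is also visible at bounded times. Start uniformly and fix $0<s<t$. If $\be\ge2$, the number of flips during $[s,t]$ is tight (Theorem 4.1). If $1<\be<2$, then with positive probability of order $N^{2-\be}$ spins change. The times of these rearrangements are described by a subordinator, which has index $2-\be$ at small ages and Bouchaud's\scite{Bo} index $1/\be$ at large ages (Theorem 4.2). The appendix extends the infinite volume limit and the ridge law to Jana's other environments, including the Gaussian one, at suitable inverse temperatures tending to zero.

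Several of these features were known for simpler models. If the energies are resampled after each jump, one obtains the step model of Barrat and M\'ezard\scite{BM}. There Bertin\scite{Be} observed that the mean energy step changes sign at $\be=2$, and Cammarota and Marinari\scite{CM} found the index $2-\be$. Crossovers to activated aging were studied by simulation and by cavity calculations\scite{BBC,Be,TPS}. Our task is to control the memory of the fixed landscape. We do so with a one-sided comparison of path densities, which replaces the hypercube by the step model at high energies and by independent Poisson trees at low energies. The tree is a vertex-labelled form of the Poisson weighted infinite tree\scite{AS}.

\section{Limiting dynamics}

Let $d$ be the Hamming distance on $\Sigma_N=\{-1,1\}^N$, and write $\si\sim\si'$ if $d(\si,\si')=1$. The energies $H(\si)$ are i.i.d.\ with density $\phi(x)=\frac12e^{-|x|}$. The Metropolis chain $X_t$ jumps from $\si$ to each neighbour $\si'$ at rate $e^{-\be(H(\si')-H(\si))^+}$. Throughout,
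\[\be>1,\qquad b=\be-1.\]
We write $P$ for the law of $X$ in a fixed environment, with $X_0$ uniform. The annealed symbols $\PP$, $\EE$ include the average over the environment. Almost sure statements hold however the environments for different $N$ are coupled.

The \emph{threshold} $E_N=-\log(N/2)$ satisfies $\PP(H\le E_N)=1/N$. Call $u(\si)=e^{H(\si)-E_N}$ the \emph{label} of $\si$. It has law $\nu_N/N$, where $\nu_N(dv)=\big(1\wedge(\frac N{2v})^2\big)dv$. In particular
\begin{equation}\label{A}
\int_0^\infty(1\wedge v^{-\be})\,|\nu_N(dv)-dv|\longrightarrow0 .
\end{equation}
The chain is reversible for the weights $u^{-\be}$. Its rates and conductances are
\[r(u,v)=1\wedge(u/v)^\be,\qquad c(u,v)=u^{-\be}r(u,v)=(u\vee v)^{-\be}.\]
Let $\pi_K$ and $\pi_{N,K}$ be the probabilities on $(K,\infty)$ proportional to $v^{-\be}dv$ and $v^{-\be}\nu_N(dv)$. We use three auxiliary processes.

The \emph{step chain} on $(0,\infty)$ jumps from $u$ at rate $r(u,v)dv$, with total rate $\be u/b$. Multiplying its labels by $M$ divides its times by $M$. The logarithms of its successive labels form a random walk, whose increments have density $(b/\be)(e^x\wedge e^{-bx})$ and mean $(2-\be)/b$. So if $\be<2$ and the chain starts at $1$, the sum $\zeta^\circ$ of all its holding times is finite.

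In the \emph{Poisson tree}, the root has a given label, and the labels of the children of each vertex form an independent unit rate Poisson process on $(0,\infty)$. The \emph{tree walk} starts at the root and crosses edges with the rates $r$. Let $\zeta$ be the sum of all its holding times.

For $K>1$, the \emph{$K$-walk} moves on the same tree with the vertices of label above $K$ deleted. At label $u$ it is killed at rate $\int_K^\infty r(u,v)dv=u^\be K^{-b}/b$. We regard killing as a jump to a new vertex with label of law $\pi_K$. Let $\zeta_K$ be the lifetime.

A finite path records the visited vertices in order of appearance, their labels $u_x$, the jumps and the holding times. Let $\ell_x$ be the total time spent at $x$. By Mecke's formula, the annealed density of a path of the tree walk, stopped at a jump, is
\begin{equation}\label{dens}
\prod_{\text{jumps }x\to y}\!\! r(u_x,u_y)\ \prod_x\exp\Big\{-\ell_x\!\!\sum_{y\sim x\text{ visited}}\!\! r(u_x,u_y)-\int_0^\infty\!\big(1-e^{-\ell_xr(u_x,v)}\big)dv\Big\}.
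\end{equation}
For the $K$-walk, the integrand on $v>K$ is replaced by the larger quantity $\ell_xr(u_x,v)$, and the final vertex is omitted from the sum over $y$.

\begin{Prop}
(a) Let the root label be at most $K$. Almost surely, the $K$-walk and the tree walk reach a label above $K$ in finitely many jumps. Up to that time their annealed laws differ by at most $b/K$ in total variation.

(b) On paths of duration $t$ that only move away from the root, the annealed law of the tree walk is at least $e^{-2t}$ times the law of the step chain. This remains true if the root has an extra absorbing neighbour, entered at rate at most one.

(c) If $\be<2$, then $\zeta<\infty$ almost surely.
\end{Prop}

\pf (a) Suppose either walk never exceeds $K$. It cannot visit a vertex infinitely often, since each visit gives the same positive chance of exceeding $K$. The components of labels at most $1$ are critical Galton--Watson trees, hence finite. So the walk discovers infinitely many vertices with label in $(1,K]$. At each discovery the children are fresh, and the conditional chance that the next jump exceeds $K$ is bounded below. The supposed event therefore has probability zero.

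By (\ref{dens}), the density of the tree walk is at least $\exp(-K^{-\be}\sum_x\ell_xu_x^\be)$ times that of the $K$-walk. The integrated killing rate of the $K$-walk has mean one, so
\begin{equation}\label{kill}
\EE\,K^{-\be}\sum_x\ell_xu_x^\be=b/K .
\end{equation}
If probabilities satisfy $Q\ge e^{-D}Q'$ with $D\ge0$, their total variation distance is at most $\int(1\wedge D)\,dQ'$. This proves (a).

(b) Each vertex has at most two visited or absorbing neighbours. Use $r\le1$ and $1-e^{-x}\le x$ in (\ref{dens}). The inequality passes to infinite paths by a monotone class argument.

(c) By (a), the walk discovers infinitely many vertices with label above $1$. At each of them, by (b), the conditional probability of $\zeta<\infty$ is at least $\EE e^{-2\zeta^\circ}>0$. L\'evy's zero--one law applies. \done

Fix $K>1$. The \emph{glued process} alternates between two kinds of phase.
\begin{itemize}
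\item In a \emph{high phase} the label exceeds $K$ and jumps at rate $r(u,v)\nu_N(dv)$, always to a new vertex. The phase ends with a jump into $(0,K]$. This happens at the constant rate $\nu_N(0,K]$, and the new label has law proportional to $\nu_N$ on $(0,K]$.
\item A \emph{low phase} is a $K$-walk, with $\nu_N$ in place of Lebesgue measure, on a fresh tree rooted at the current vertex. It ends at a new vertex with label of law $\pi_{N,K}$.
\end{itemize}
The label with which a phase hands over is independent of the past. By (\ref{A}) and Proposition 2.1(a), the low phases converge in total variation to $K$-walks as $N\to\infty$.

\begin{Prop}
Fix $K>1$ and $n$. Start $X$ and the glued process with a label of law $\nu_N/N$, or both with a label of law $\pi_{N,1}$; all other energies remain i.i.d. They can be coupled to have the same path up to the end of the $n$th low phase, with annealed probability at least
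\[1-2\be n/K-o(1).\]
The number $V$ of vertices of the glued path is $o(N)$ in probability. On the coupling event, Hamming distances and distances in the visited tree differ uniformly by $o(V)$ in probability.
\end{Prop}

\pf {\bf Size.} The number $V'$ of low vertices is tight. The motion inside $(K,\infty)$ is reversible for $\pi_{N,K}$ and is killed at a constant rate. So a high phase started from $\pi_{N,K}$ makes on average
\[\frac1{\nu_N(0,K]}\int\pi_{N,K}(du)\int r(u,v)\nu_N(dv)\]
jumps. The inner integral is at most $N$, and is bounded for bounded $u$. As $\pi_{N,K}$ is tight, the mean is $o(N)$.

For the initial law $\nu_N/N$, fix $M>K$. The mean number of jumps before entering $(0,M]$ is at most $N/\nu_N(0,M]$. The part of the entrance law on $(K,M]$ is at most a constant times $\pi_{N,K}$, so $o(N)$ further jumps follow. As $M$ is arbitrary, $V=o(N)$ in probability.

{\bf Embedding.} Let $G$ be the tree visited by the glued process. Map it into $\Sigma_N$, starting at $X_0$, by letting each edge flip an independent uniform coordinate. Call the map \emph{good} if vertices at distance at least two in $G$ have Hamming distance at least two. A pair at distance $k$ can fail only if its $k$ coordinates can be paired off, with at most one left over. This has probability at most $k(k/N)^{\lfloor k/2\rfloor}$, whose sum over $2\le k\le N/2$ is $O(1/N)$. Since $G$ has at most $V'+2$ leaves, at most $V'+2$ vertices lie at a given distance from a given vertex. So when $V\le N/2$, the map fails to be good with conditional probability $O(V(V'+2)/N)$, which tends to zero. The number of edges that share their coordinate with another edge has conditional mean at most $V^2/N$. This gives the assertion on distances.

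{\bf Densities.} Fix a good embedded path. Take $\nu_N/N$ as the reference measure for each new label; for the glued process, the factor $1/N$ is the choice of coordinate. The annealed density of $X$ is
\[
\prod_{\text{jumps}}r\ \cdot\ \exp\Big\{-\sum_{x\in G}\ell_x\sum_{y\in G,\,y\sim x}r(u_x,u_y)\Big\}\ \prod_{y\notin G}\EE\prod_{x\in G,\,x\sim y}e^{-\ell_xr(u_x,u(y))}.
\]
Each $e^{-\ell_xr(u_x,\cdot)}$ is increasing. By Chebyshev's association inequality, the product over $y\notin G$ is at least
\[\prod_{x\in G}(1-\xi_x/N)^N,\qquad \xi_x=\int\big(1-e^{-\ell_xr(u_x,v)}\big)\nu_N(dv).\]
For high $x$, Jensen's inequality bounds the factor below by $\exp\{-\ell_x\int r(u_x,v)\nu_N(dv)\}$, which is the factor of the glued process. For low $x$ the $\xi_x$ are tight, so their factors multiply to $(1-o(1))\prod e^{-\xi_x}$ in probability. These dominate the corresponding factors of the $K$-walk, as noted after (\ref{dens}).

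The remaining terms come from edges of $G$ with a high endpoint, and each vertex meets at most two such edges. Hence the density of $X$ is at least $(1-o(1))e^{-D}$ times the glued density, where
\[D=2\sum_{x\text{ high}}\ell_x+2K^{-\be}\sum_{x\text{ low}}\ell_xu_x^\be .\]
By (\ref{A}) and the argument for (\ref{kill}), $\EE D\le2n/K+2nb/K+o(1)=2\be n/K+o(1)$. \done

Let $S^K_n$ be the total lifetime of $n$ independent $K$-walks with root labels uniform on $(0,K)$. Considering only the first holding time, and using Jensen's inequality, we get
\[1-\EE e^{-S_1^K}\ge\frac1K\int_0^K\frac{du}{1+\be u/b}\ge\frac{b\log K}{\be K}.\]
Therefore
\begin{equation}\label{long}
\PP(S_n^K\le t)\le\exp\Big\{t-\frac{nb\log K}{\be K}\Big\}.
\end{equation}
Put $n_K=\lfloor K/\sqrt{\log K}\rfloor$. As $K\to\infty$, we have $n_K/K\to0$ while $S^K_{n_K}\to\infty$ in probability. Thus the coupling covers any bounded time interval with arbitrarily small error.

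\begin{Prop}
Suppose $|F_\si|\le N$ and $F_\si$ depends only on the energies within distance $N/8+1$ of $\si$. Then almost surely
\[N2^{-N}\sum_\si(F_\si-\EE F_\si)\to0 .\]
Consequently, for uniformly bounded functionals of the path $(X_t,H(X_t))_{t\le T}$, the mean under $P$ and the annealed mean differ by $o(1)$ almost surely.
\end{Prop}

\pf The proportion of pairs within distance $N/4+2$ is exponentially small, and all other pairs give independent terms. Chebyshev's inequality and Borel--Cantelli prove the first claim. Apply it to the functional restricted to paths that stay within distance $N/8$ of $X_0$, and to the probability of leaving that ball by time $T$. The annealed value of the latter tends to zero by Proposition 2.2 and (\ref{long}). \done

Let $W^K_t$ be the reciprocal of the label at time $t$ when independent $K$-walks with uniform root labels are run one after another.

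\begin{theorem}
Let $\be>1$. As $K\to\infty$, $W^K$ converges in law in the Skorokhod $J_1$ topology to a process $W$, which is positive at almost every time. For almost every environment, under $P$,
\[\big(e^{E_N-H(X_t)}\big)_{t\ge0}\Longrightarrow W\qquad\text{as }N\to\infty\]
in the same topology.
\end{theorem}

\pf Take $n=n_K$ and $M=(\log K)^{1/4}$, and fix $T$. As $N\to\infty$ and then $K\to\infty$, the following hold with probability tending to one: the coupling succeeds; the low phases are $K$-walks of total duration above $T+1$; their root labels all exceed $M$; and the high phases last at most $\sqrt{n/K}$ in total.

On this event, lengthen the first holding time of each $K$-walk in $W^K$ by the duration of the preceding high phase. The result is uniformly within $1/M$ of $1/u(X_t)$ on $[0,T]$. Lengthening holding times increases neither the supremum nor the Skorokhod modulus $w'$. Hence the annealed laws of $1/u(X)$ are tight. Moreover, the Prokhorov distance between any limit point and the law of $W^K$ tends to zero as $K\to\infty$. So the limit point is unique and is the limit of $W^K$.

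The time in $[0,T]$ that a path spends below $1/K$ is a lower semicontinuous functional. For $1/u(X)$ it is the time spent in high phases. This gives the positivity of $W$. Finally, apply Proposition 2.3 to a countable convergence determining family of bounded Lipschitz functions, each approximated uniformly by functions of the path up to a finite time. \done

\section{Ridge energy}

An \emph{excursion} is a maximal time interval on which $H(X_t)>E_N$. Its \emph{ridge} is the largest energy attained in it. Fix $N$ and the environment, and let $z>E_N$. By the ergodic theorem, the long-run proportion of excursions with ridge above $z$ is
\begin{equation}\label{rho}
\rho_N(z)=\frac{\sum u(\si')^{-\be}g(\si')}{\sum u(\si')^{-\be}} .
\end{equation}
Both sums run over pairs $\si\sim\si'$ with $u(\si)\le1<u(\si')$, and $g(\si')$ is the probability that $X$, started at $\si'$, reaches $\{H>z\}$ before $\{u\le1\}$.

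For $h>0$ put
\[a_\be(h)=\frac{\be(\be-2)}{(\be-1)^2e^{(\be-2)h}-1}\quad(\be\ne2),\qquad a_2(h)=\frac2{2+h}.\]
This is continuous in $\be$ and decreases to $\be(2-\be)^+$ as $h\to\infty$.

\begin{Prop}
Start the step chain from $\pi_1$, and stop it at the first time $T$ at which it is outside $(1,K]$, where $K=e^h$. The event $A$ that it stops above $K$ has probability $a_\be(h)$, and $\EE[T\mid A]\le1$.
\end{Prop}

\pf For $\be\neq2$, the power $u^{\be-2}$ is a martingale along the jumps, with initial mean $b$. The final label has law $\pi_K$ on $A$ and is uniform on $(0,1)$ otherwise. Optional stopping gives
\[b=\PP(A)\,bK^{\be-2}+(1-\PP(A))/b,\]
that is, $\PP(A)=a_\be(h)$. For $\be=2$ use the martingale $\log u$.

The jumps inside $(1,K]$ are reversible for $\pi_1$, and jumps into $(0,1]$ occur at rate one. So on $\{T>t\}$ the label at time $t$ has law at most $e^{-t}\pi_1$. If $q(u)$ is the probability of $A$ from $u$, the Markov property gives $\EE[T;A]\le\int q\,d\pi_1=\PP(A)$. \done

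\begin{Prop}
Let $1<\be<2$, $K>1$ and $z\in\mathbb R$. Put
\[\theta_0=\be(2-\be),\qquad m_K=\frac{K^{2-\be}}b,\qquad c_*=2^\be\Big(\frac1{\be+1}+\frac\be{4-\be^2}\Big).\]
For a high phase started from $\pi_{N,K}$, let $J$ be the number of jumps and $I$ the indicator that it visits $\{H>z\}$. As $N\to\infty$,
\[\Big(I,\frac J{N^{2-\be}}\Big)\Longrightarrow\Big(B,\frac{c_*B\eta}{\theta_0m_K}\Big),\]
where $B$ is Bernoulli$(\theta_0)$ and $\eta$ is an independent standard exponential. For the high phase started from $\nu_N/N$, the same holds with $B=1$.
\end{Prop}

\pf In the energy variable, the jump chain has kernel proportional to $e^{-\be(y-x)^+}\phi(y)dy$, which does not depend on $N$. The phase ends when this chain enters $(-\infty,z_N]$, where $z_N=E_N+\log K$. The chain has a positive transition density and is reversible, with edge measure
\[\mu(dx,dy)=e^{-\be(x\vee y)}\phi(x)\phi(y)\,dx\,dy .\]
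The total mass is $|\mu|=2^{-\be}c_*<\infty$, so the chain is positive recurrent. Put $\mu_x=\mu((x,\infty)\times(-\infty,x])$. Direct integration gives $\mu_{z_N}\sim2^{-\be}m_KN^{\be-2}$.

Fix a small $\ep>0$. The measure $\nu_N$ equals Lebesgue measure below $N/2$ and is smaller above it. So the high phase can be coupled with the step chain from $\pi_K$ until the label leaves $(K,\ep N]$, with error at most $(2\ep)^b+o(1)$. By Proposition 3.1, with probability $1-\theta_0$ the step chain enters $(0,K]$ after finitely many jumps. Otherwise it exceeds $\ep N$ after $O(\log N)$ jumps, at an energy whose law does not depend on $N$. From there the energy chain visits $(z,\infty)$ and then crosses $z$ downwards in a tight number of jumps, with high probability before reaching $z_N$. Let $\ep\to0$. We find that $p_N:=\PP(I=1)\to\theta_0$, and that the number of jumps before the phase ends or first crosses $z$ downwards is $o(N^{2-\be})$ in probability.

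A downward crossing of $z$ lands with law $\phi$ conditioned on $(-\infty,z]$, whatever the past. These crossings cut the chain into i.i.d.\ cycles, of mean length $|\mu|/\mu_z$ by Kac's formula. Let $\delta_N$ be the probability that a cycle enters $(-\infty,z_N]$. Passages from $(z,\infty)$ to $(-\infty,z_N]$ have the same stationary weight as their reversals, so
\[\mu_z\delta_N=\mu_{z_N}p_N .\]
The number of cycles needed is geometric with parameter $\delta_N\to0$. By the law of large numbers, the number of jumps in them, divided by
\[\frac{|\mu|}{\mu_z\delta_N}\sim\frac{c_*N^{2-\be}}{\theta_0m_K},\]
converges in law to $\eta$. A phase started from $\nu_N/N$ has initial energy of density $\phi$, and so reaches its first cycle in a tight number of jumps. \done

Let $1\le M<K$. Write $g_M$ for the probability, in a fixed environment, of reaching a label above $K$ before a label at most $M$. Let $T_{u,v}$ consist of two independent Poisson trees whose roots $x,y$ have labels $u,v$ and are joined by an edge. If $u\le M<v$, then $g_M(y)$ depends only on the tree of $y$. Define
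\[R(M,K)=\int\EE g_M(y)\,\pi_M(dv),\qquad \rho^\be(h)=R(1,e^h),\qquad\theta(\be)=\lim_{h\to\infty}\rho^\be(h).\]

\begin{Prop}
Condition two neighbours $\si,\si'$ to have labels $u,v$. As $N\to\infty$, $(g_1(\si),g_M(\si'))$ converges in law to $(g_1(x),g_M(y))$ in $T_{u,v}$. The number of jumps needed to exceed $K$ from $\si'$ is tight under $\PP$.
\end{Prop}

\pf Fix $j$ and $K'>K\vee u\vee v$. Explore to depth $j$ the component of the edge $\si\si'$ among the labels at most $K'$. A connected set consisting of this edge and $k$ other vertices contains a cycle only if its spanning tree repeats a coordinate. There are $O(N^{k-1})$ such sets, each present with probability $O(N^{-k})$. So the explored graph is a tree with high probability. By Poisson approximation and (\ref{A}), it converges in total variation to the corresponding part of $T_{u,v}$. At each vertex, the neighbours above $K'$ carry a total conductance of mean at most $K'^{-b}/b+o(1)$. Letting $K'\to\infty$ gives joint convergence of the hitting probabilities within $j$ jumps. Now let $j\to\infty$ and use the proof of Proposition 2.1(a), which applies to $T_{u,v}$. \done

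\begin{theorem}
Let $\be>1$.

(i) For each $h>0$, almost surely $\rho_N(E_N+h)\to\rho^\be(h)$, and
\[e^{-2}a_\be(h)\le\rho^\be(h)\le a_\be(h).\]

(ii) $\theta(\be)=0$ for $\be\ge2$, and $e^{-2}\be(2-\be)\le\theta(\be)\le\be(2-\be)$ for $1<\be<2$. Moreover
\[\theta(\be)\sim2(2-\be)\ \text{ as }\be\uparrow2,\qquad\rho^\be(h)\sim2/h\ \text{ as }h\to\infty\text{ when }\be=2.\]

(iii) For each fixed $z\in\mathbb R$, almost surely $\rho_N(z)\to\theta(\be)$.
\end{theorem}

\pf (i) Put $K=e^h$ and multiply both sums in (\ref{rho}) by $N2^{-N}$. By (\ref{A}) and Proposition 3.3, their means tend to $\rho^\be(h)/b$ and $1/b$. Stop the chain started at $\si'$ when it leaves the ball of radius $N/8$ about $\si'$. By Proposition 3.3, the weighted probability that this happens before it exceeds $K$ has mean $o(1)$. Proposition 2.3 applies to this error, to the stopped numerator and to the denominator. This proves the convergence.

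Proposition 2.1(b), Proposition 3.1, scaling and Jensen's inequality give
\begin{equation}\label{low}
R(M,K)\ge e^{-2/M}a_\be(h-\log M)\ge e^{-2/M}a_\be(h).
\end{equation}
The case $M=1$ is the lower bound.

Let $\mathcal E(f,f')=\sum_{\rm edges}c\,\nabla f\,\nabla f'$ be the Dirichlet form on $\Sigma_N$. The numerator of (\ref{rho}) equals $\mathcal E(g_1,g_1)$. Take the function $q$ from the proof of Proposition 3.1, which is $0$ on $(0,1]$ and $1$ on $(K,\infty)$. The Dirichlet principle gives $\mathcal E(g_1,g_1)\le\mathcal E(q\circ u,q\circ u)$. Taking means and limits,
\[\frac{\rho^\be(h)}b\le\frac12\iint c(u,v)(q(u)-q(v))^2du\,dv=\int_1^\infty v^{-\be}q(v)dv=\frac{a_\be(h)}b .\]
The first equality holds because $q$ is harmonic on $(1,K]$ for the step chain.

(ii) Only the asymptotic relations remain. Let $1<M<K$. The difference $g_1-g_M$ vanishes wherever $g_1$ is not harmonic, so $\mathcal E(g_1,g_1)=\mathcal E(1-g_1,1-g_M)$. Summation by parts gives
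\[\mathcal E(g_1,g_1)=\sum_{\si\sim\si':\ u(\si)\le M<u(\si')}u(\si')^{-\be}(1-g_1(\si))\,g_M(\si').\]
By Proposition 3.3,
\begin{equation}\label{two}
\frac{\rho^\be(h)}b=\int_0^Mdu\int_M^\infty v^{-\be}\,\EE\big[(1-g_1(x))g_M(y)\big]dv .
\end{equation}

If $u\le1$ then $g_1(x)=0$. Let $u\in(1,M]$ and consider the tree of $x$ alone. Let $C$ be the effective conductance from $x$ to the labels outside $(1,K]$. Split it as $C=C_-+C_+$, in proportion to the probabilities of exiting below and above. The edge $xy$ has conductance at most $M^{-\be}$, so
\[g_1(x)\le\frac{M^{-\be}}{C+M^{-\be}}+\frac{C_+}{C+M^{-\be}}.\]
The right side is independent of $g_M(y)$. We bound its two terms.

Let $Z$ count the children of $x$ with label in $(1,M]$ that have a child with label at most $1$. It is Poisson with mean $(M-1)(1-e^{-1})$. Rayleigh monotonicity gives $C\ge ZM^{-\be}/2$. So the first term has mean at most $\EE\frac2{Z+2}\le\frac4{M-1}$.

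The second term is at most $(M/u)^\be C_+/(C+u^{-\be})$. Here $C_+/(C+u^{-\be})$ is the probability of exiting above when $x$ has one extra neighbour of label at most $1$. Its mean, integrated against $\pi_1$, is $\rho^\be(h)$. So the second term, averaged over $u\in(0,M)$, has mean at most $M^b\rho^\be(h)/b$.

Combining these bounds with (\ref{low}), (\ref{two}) and $\rho^\be\le a_\be$,
\[\frac{\rho^\be(h)}{a_\be(h)}\ge M^{2-\be}e^{-2/M}\Big(1-\frac4{M-1}-\frac{M^ba_\be(h)}b\Big).\]
Let $h\to\infty$, then take $\be=2$ or let $\be\uparrow2$, and finally let $M\to\infty$. Both relations follow.

(iii) For large $N$ we have $\rho_N(z)\le\rho_N(E_N+h)$, so $\limsup\rho_N(z)\le\theta(\be)$. It remains to prove the lower bound when $\be<2$.

Let $\ep_K$ be the probability that a $K$-walk with uniform root label visits $(0,1]$. The step chain from a uniform label on $(0,K)$ exceeds $K$ almost surely. By scaling, it does so in time of order $1/K$, through labels of order $K$. Proposition 2.1(a),(b) then gives $\ep_K\to0$.

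Start $X$ with a label of law $\pi_{N,1}$. Let $F$ be the event that it exceeds $K$ before entering $\{u\le1\}$, but enters $\{u\le 1\}$ or leaves the ball of radius $N/8$ before reaching $\{H>z\}$. Apply Proposition 2.2 with $n+1$ low phases, and Proposition 3.2. This gives
\[\limsup_N\PP(F)\le2\be(n+1)/K+(1-\theta_0)^n+(n+1)\ep_K ,\]
which tends to zero as $K\to\infty$ and then $n\to\infty$.

In (\ref{rho}), the starting point $\si'$ is further weighted by its number of neighbours in $\{u\le1\}$. This number has second moment at most $2$. By Cauchy--Schwarz, removing $F$ lowers the mean of the normalized numerator in (i) by at most $\sqrt{2\PP(F)}/b+o(1)$. The remaining paths reach $\{H>z\}$ before $\{u\le1\}$ and inside the ball. Proposition 2.3 now gives $\liminf\rho_N(z)\ge\theta(\be)$ almost surely. \done

\noindent{\bf Remark 3.1} The long-run distribution of $\min(\text{ridge},0)/E_N$ thus converges to $\theta(\be)\delta_0+(1-\theta(\be))\delta_1$. It has two peaks for every $\be\in(1,2)$, and the weight of the peak at $0$ vanishes linearly at $\be=2$. A two-peaked histogram, as observed in simulations\scite{CB}, therefore does not signal a first order transition. We count all excursions, whereas those simulations use finite runs and discard returns to the same trap. Finite times are treated next.

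\section{Aging}

We return to the uniform start and fix $0<s<t$.

\begin{theorem}
Let $\be\ge2$. For almost every environment, the number of flips during $[s,t]$ and $\sup_{s\le\tau\le t}|H(X_\tau)-E_N|$ are tight under $P$ as $N\to\infty$.
\end{theorem}

\pf Use the coupling with $n=n_K$ and $K$ large. The first high phase ends before time $s$ with probability $1-e^{-Ks}+o(1)$. The logarithm of the step chain has increments of mean $(2-\be)/b\le0$, so it enters $(0,K]$ after finitely many jumps. By (\ref{A}), each later high phase converges in total variation to such a finite path. The low phases also converge to finite paths. This gives annealed tightness, and Proposition 2.3 completes the proof. \done

From now on $1<\be<2$, so the tree walk explodes. Writing $\EE_u$ for the annealed mean with root label $u$, put
\[\Phi(\la)=\la\int_0^\infty u^{-\be}\,\EE_ue^{-\la\zeta}\,du,\qquad\la>0 .\]
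Expressions of this form occur in the theory of one-point extensions of symmetric Markov processes\scite{FT}.

\begin{Prop}
As $K\to\infty$, the process $(S^K_{\lfloor xm_K\rfloor})_{x\ge0}$ converges in law, in the $J_1$ topology, to a subordinator $S$ with $\EE e^{-\la S_x}=e^{-x\Phi(\la)}$. There are $c_0,c_\infty\in(0,\infty)$ such that
\[\Phi(\la)\sim c_\infty\la^{2-\be}\ \ (\la\to\infty),\qquad\Phi(\la)\sim c_0\la^{1/\be}\ \ (\la\to0).\]
\end{Prop}

\pf In a fixed tree, let $f(x)$ be the mean of $e^{-\la\zeta_K}$ for the $K$-walk started at $x$. At the root $o$, with label $u$,
\[\la u^{-\be}f(o)+\sum_{y\sim o}c(u,u_y)(f(o)-f(y))=\frac{K^{-b}}b(1-f(o)).\]
Take means and integrate over $u\in(0,K)$. By Mecke's formula the sum becomes the integral over $(0,K)^2$ of an antisymmetric function bounded by $c(u,v)$. Since $\be<2$, this is integrable and the integral vanishes. Hence
\[m_K\big(1-\EE e^{-\la S_1^K}\big)=\la\int_0^Ku^{-\be}\,\EE_ue^{-\la\zeta_K}du .\]
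The first holding time shows that $\EE_ue^{-\la\zeta_K}$ and $\EE_ue^{-\la\zeta}$ are at most $1\wedge\frac{\be u}{b\la}$, which is integrable against $u^{-\be}du$. The time at which the tree walk first exceeds $K$ increases to $\zeta$. By Proposition 2.1(a) and dominated convergence, the right side tends to $\Phi(\la)$, and $\Phi(0+)=0$. For row-wise i.i.d.\ sums, this convergence of Laplace transforms implies convergence of the processes\scite{K}.

For large $\la$, substitute $u=\la w$:
\[\Phi(\la)=\la^{2-\be}\int_0^\infty w^{-\be}\,\EE_{\la w}e^{-\la\zeta}dw .\]
By Proposition 2.1(b) and scaling, $\la\zeta$ converges in law to $\zeta^\circ/w$. The bound $1\wedge\be w/b$ permits dominated convergence, and $c_\infty=\int w^{-\be}\EE e^{-\zeta^\circ/w}dw$.

For small $\la$, substitute $u=\la^{1/\be}w$:
\[\Phi(\la)=\la^{1/\be}\int_0^\infty w^{-\be}\,\EE_{\la^{1/\be}w}e^{-\la\zeta}dw .\]
Fix all labels except that of the root, and let $Q=\sum_{y\sim o}u_y^{-\be}$. Once $u$ is below the labels of all the children, neither the jump chain nor the time spent away from the root depends on $u$. By Proposition 2.1(c), that time is finite and the probability $p$ of never returning to the root is positive. The total time at the root is exponential with rate $u^\be Qp=\la w^\be C$, where $C=Qp$. So the mean in the integrand tends to $\EE\frac{Cw^\be}{1+Cw^\be}$. It is bounded by
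\[\EE[1\wedge w^\be Q]\le1\wedge\int_0^\infty r(w,v)dv=1\wedge\be w/b .\]
Dominated convergence gives the claim, with $c_0=\frac{\pi/\be}{\sin(\pi/\be)}\EE C^{1-1/\be}$. \done

In particular $S$ has no drift and is strictly increasing. Its inverse $L_t=\inf\{x:S_x>t\}$ is continuous. Put $\Pi(s,t)=\PP(L_s=L_t)$.

\begin{theorem}
Let $1<\be<2$, $0<s<t$ and $z\in\mathbb R$.

(i) For almost every environment, under $P$,
\[N^{\be-2}d(X_s,X_t)\Longrightarrow c_*(L_t-L_s).\]

(ii) Let $A_N$ be the event that $H(X_\tau)\le z$ for all $\tau\in[s,t]$. For almost every environment, $P(A_N)\to\Pi(s,t)$, and
\[\lim_{j\to\infty}\limsup_{N\to\infty}P(A_N,\ \text{more than $j$ flips during }[s,t])=0 .\]

(iii) $0<\Pi(s,t)<1$, and $\Pi(s,t)\to1$ as $\be\uparrow2$.

(iv) For $0<x<1$,
\[\Pi(xt,t)\longrightarrow\frac{\sin\pi\kappa}\pi\int_0^xy^{\kappa-1}(1-y)^{-\kappa}dy,\]
where $\kappa=2-\be$ as $t\to0$, and $\kappa=1/\be$ as $t\to\infty$.
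\end{theorem}

\pf By Proposition 2.3 it suffices to prove (i) and (ii) under $\PP$. Choose $x_0$ so large that $S_{x_0}>t$ with probability close to one. Use the coupling with $n=\lfloor x_0m_K\rfloor$. Since $\be>1$, we have $n/K\to0$. So the coupling error and the total duration of the high phases vanish as $N\to\infty$ and then $K\to\infty$.

Call a high phase together with the following low phase a \emph{round}. In the same limit, Propositions 3.2 and 4.1 and the law of large numbers give the following for the first $\lfloor xm_K\rfloor$ rounds, jointly as processes in $x\le x_0$:
\begin{itemize}
\item their duration converges to $S_x$;
\item their number of jumps, divided by $N^{2-\be}$, converges uniformly to $c_*x$;
\item the number of them that visit $\{H>z\}$, divided by $m_K$, converges uniformly to $\theta_0x$.
\end{itemize}
Hence the numbers of rounds completed by times $s$ and $t$, divided by $m_K$, converge to $L_s$ and $L_t$.

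(i) The number of jumps during $[s,t]$, divided by $N^{2-\be}$, converges to $c_*(L_t-L_s)$. For fixed $K$ the low phases contribute a tight number of jumps, and every other edge of the visited tree is crossed only once. So the tree distance has the same limit. By Proposition 2.2, so does the Hamming distance.

(ii) Realize the convergence almost surely by Skorokhod representation. If $L_t>L_s$, then $[s,t]$ contains of order $m_K$ complete rounds, some of which visit $\{H>z\}$. Suppose $L_s=L_t$. By Kesten's theorem, a fixed positive number is almost surely outside the closed range of a strictly increasing driftless subordinator (Bertoin\scite{Ber}, Chapter III). So $[s,t]$ lies strictly inside one jump of $S$. It therefore lies inside a single low phase for large $K$. There the energy is at most $E_N+\log K$ and the number of flips is tight.

(iii) Since $\Phi(\la)/\la\to\infty$ as $\la\to0$, the subordinator has arbitrarily large jumps, and so $\Pi(s,t)>0$. It also has jumps smaller than $t-s$. With positive probability it passes $s$ using only these, and so $\Pi(s,t)<1$. By Propositions 2.2 and 3.2, for every $K$ and $n$,
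\[1-\Pi(s,t)\le2\be n/K+\PP(S_n^K\le t)+e^{-Ks}+n\be(2-\be).\]
Take $n=n_K$. By (\ref{long}), the first three terms are small for large $K$, uniformly in $\be\in[3/2,2)$. Let $\be\uparrow2$ and then $K\to\infty$.

(iv) We have $\Pi(xt,t)=\PP(S_{L_t-}<xt)$. The Dynkin--Lamperti theorem (Bertoin\scite{Ber}, Theorem III.6) states that if $\Phi$ is regularly varying with index $\kappa\in(0,1)$ at $\infty$, respectively at $0$, then $S_{L_t-}/t$ converges in law to Beta$(\kappa,1-\kappa)$ as $t\to0$, respectively as $t\to\infty$. Proposition 4.1 supplies the two indices. \done

\noindent{\bf Remark 4.1} The simulations\scite{CB,DCB} use the one-sided density $e^x1_{\{x<0\}}$. There $E_N=-\log N$ and $\nu_N$ is Lebesgue measure on $(0,N]$. All our results hold for that model with the same proofs, on taking $z<0$ and $c_*=2/(2-\be)$.

\section*{Appendix}

Jana\scite{J} also considers energies with density $\phi_N(x)$ proportional to $\exp\{-|x|^\alpha/(\alpha N^{\alpha-1})\}$. The case $\alpha=2$ is the Gaussian REM. Define $E_N$ by $\PP(H\le E_N)=1/N$, and put $\gamma_N=N\phi_N(E_N)$.

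\medskip
\noindent{\bf Proposition:} {\em Let $\alpha>1$ and $\be>1$. Then $\gamma_N\sim(\alpha\log N/N)^{(\alpha-1)/\alpha}$. For Metropolis dynamics at inverse temperature $\be\gamma_N$, Theorem 2.1, Theorem 3.1(i),(ii) and Theorem 4.1 hold with the same limits, provided energy differences from $E_N$ are multiplied by $\gamma_N$.}

\medskip
\pf Use the labels $u=e^{\gamma_N(H-E_N)}$, and again write their law as $\nu_N/N$. The rates are then $r(u,v)$. The proofs of the listed results use no property of $\nu_N$ other than (\ref{A}), so we check (\ref{A}).

The variable $Y=H/N^{(\alpha-1)/\alpha}$ has density proportional to $e^{-|y|^\alpha/\alpha}$. Its $1/N$ quantile is $-y_N$, with $y_N\sim(\alpha\log N)^{1/\alpha}$. Its density at $-y$ is asymptotic to $y^{\alpha-1}\PP(Y\le-y)$. This gives the asymptotics of $\gamma_N$, and shows that $(\log\phi_N)'(E_N)=(1+\ep_N)\gamma_N$ with $\ep_N\to0$. The density of $\nu_N$ at $u$ is
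\[\frac{\phi_N(E_N+\gamma_N^{-1}\log u)}{u\,\phi_N(E_N)} .\]
It tends to $1$ by Taylor's formula, since the second order term is $O(y_N^{-\alpha})$. It is at most $u^{\ep_N}$, because $\log\phi_N$ is concave. Dominated convergence gives (\ref{A}). \done

For the Gaussian REM the transition therefore occurs at inverse temperature asymptotic to $2\sqrt{2\log N/N}$, the value predicted by Carbone and Baity-Jesi\scite{CB}.

\end{document}
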